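\documentclass[10pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{example}{\bf Example}[section]
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{\bf Which Neumann boundary feedback laws stabilize finite element theta schemes for the viscous Burgers' equation?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard Neumann feedback for the viscous Burgers' equation is the sum of a linear and a cubic term. We ask what the cubic term is needed for. We keep the linear term and replace the cubic one by an odd, locally Lipschitz function $\gamma$ that is nonnegative on $[0,\infty)$. Every global weak solution of the differential equation then decays exponentially, even if $\gamma=0$. For conforming finite elements in one dimension (1D), we show that the exact requirement is that $\gamma(s)\geq s^2/3-Ls$ for some $L$ and all $s\geq0$. If this holds, the $\theta$-scheme with $\theta\in(\frac12,1]$ is globally exponentially stable for all sufficiently small mesh sizes and time steps, with thresholds and constants independent of the initial data. If it fails, the scheme has a spurious equilibrium on every mesh, for every polynomial degree, viscosity, time step and $\theta$. For $\gamma(s)=\kappa|s|s$ with $0\leq\kappa<\frac13$, the semi-discrete scheme also has, on every mesh, a solution that blows up in finite time. On a polygon in two dimensions (2D), the sufficient condition holds with $\frac13\max|n_1+n_2|$ in place of $\frac13$, where $n$ is the outer normal. Below this constant, blow-up occurs on suitable quasi-uniform meshes from data that are bounded in $L^2$ uniformly in the mesh size.
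\end{abstract}

\section{Introduction.}
Our starting point is the 1D viscous Burgers' equation with controls acting through the boundary flux:
\begin{align}
y_t-\nu y_{xx}+yy_x&=0,\quad (x,t)\in(0,1)\times(0,\infty),\\
y_x(0,t)=u_0(t),\quad y_x(1,t)&=u_1(t),\quad t\in(0,\infty).
\end{align}
Here $\nu>0$, and the aim is to drive $y$ to a constant $w_d\geq0$. With $w=y-w_d$ and $c_0,c_1>0$, the feedback studied in \cite{KP1,SK} is
\begin{equation}\label{cubic}
u_i(t)=\frac{(-1)^i}{\nu}\Big((c_i+w_d)\,w(i,t)+\frac{2}{9c_i}\,w^3(i,t)\Big),\quad i=0,1.
\end{equation}

Linear boundary feedback for this equation was analyzed by Byrnes, Gilliam and Shubov \cite{BGS} and by Ly, Mease and Titi \cite{LMT}. Krstic \cite{K} introduced the cubic term, which makes the $L^2$-norm a Lyapunov functional for data of any size. Stability in $H^1$ is proved in \cite{BK}. Kundu and Pani \cite{KP1,KP2} carried the energy argument over to semi-discrete finite element schemes in 1D and 2D. Singh and Kundu \cite{SK} treated fully discrete theta schemes, and the revised version of their paper gives exponential stability for $\theta\in(2-\sqrt2,1]$. These discrete results show that the cubic law is sufficient. They leave open whether any nonlinear term is necessary.

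Spurious dynamics of discretized Burgers' equations has a long history. Fornberg \cite{F} and Aref and Daripa \cite{AD} found unbounded solutions of difference schemes whose interior convection term does not conserve energy, and an energy conserving form removes them. The Galerkin method already has this form. For uncontrolled problems with a Neumann condition, Burns et al.\ \cite{BBGS} and Allen, Burns and Gilliam \cite{ABG} studied numerical equilibria and the part that finite precision plays in producing them. Boundary terms of size $w^2/3$ are familiar as a sufficient device for energy stability at inflow boundaries; see \cite{N,WKN}. To our knowledge, no necessary and sufficient condition on the boundary law has been given.

In this article, the cubic term in \eqref{cubic} is replaced at both ends by $\gamma(w(i,t))$. \emph{Throughout, $\gamma$ is odd and locally Lipschitz, and $\gamma(s)\geq0$ for $s\geq0$.} We ask for which $\gamma$ the scheme of \cite{SK}, in exact arithmetic, is globally stable. The differential equation places no further condition on $\gamma$ (Theorem \ref{pde}). For the scheme, the answer is the growth condition
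\begin{equation}\label{G}
\text{there is $L\geq0$ such that}\quad\gamma(s)\geq\kappa_\Omega s^2-Ls\quad\text{for all }s\geq0,\tag{G}
\end{equation}
where $\kappa_\Omega=\frac13$ in 1D. Our results are the following.
\begin{itemize}
\item In 1D and 2D, \eqref{G} implies global exponential stability for $\theta\in(\frac12,1]$ and all small $h$ and $k$, uniformly in the data (Theorem \ref{suff}). The function $\gamma$ may vanish on an arbitrarily long interval, so the $L^2$-norm need not decrease.
\item In 1D, if \eqref{G} fails, then every conforming finite element space contains a nonzero equilibrium (Theorem \ref{nec}). Thus \eqref{G} is necessary and sufficient, and stability on one mesh implies stability on all fine meshes with small time steps (Theorem \ref{main}).
\item In 1D, for $\gamma(s)=\kappa|s|s$ with $0\leq\kappa<\frac13$, the semi-discrete scheme has a solution that blows up, on every mesh (Theorem \ref{blow}). This includes linear feedback.
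\item In 2D, linear feedback allows blow-up on every triangulation. The constant $\kappa_\Omega$ cannot be lowered if all quasi-uniform families are admitted (Theorems \ref{blow2} and \ref{sharp2}).
\end{itemize}
The negative results concern data that depend on the mesh, so they do not conflict with error estimates for a fixed smooth solution.

The following notation covers both dimensions.
\begin{itemize}
\item $\Omega$ is $(0,1)$ or a bounded Lipschitz polygon in $\mathbb R^2$, with boundary $\Gamma$ and outer normal $n$. In 1D, $\int_\Gamma v=v(0)+v(1)$. We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2(\Omega)$, $\norm{\cdot}_1$ for the $H^1$-norm, and $s_+=\max\{s,0\}$.
\item In 1D, $Dv=v_x$, $\sigma=n$, $\beta=c_i+w_d$ at $x=i$, and $c=\min\{c_0,c_1\}$. In 2D, $Dv=v_{x_1}+v_{x_2}$, $\sigma=n_1+n_2$, $\beta=2(c_2+w_d)$ as in \cite{KP2,SK}, and $c=c_2>0$. In both cases $|\sigma|\leq\sqrt2$ and $\beta-|\sigma|w_d/2\geq c$. We set
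\[\kappa_\Omega=\tfrac13\max_\Gamma|\sigma|.\]
\item \textbf{Friedrichs's Inequality:} There is $m>0$ with $\nu\norm{\nabla v}^2+c\int_\Gamma v^2\geq2m\norm{v}_1^2$ for $v\in H^1(\Omega)$.
\item \textbf{Ladyzhenskaya and Trace Inequalities:} For $v\in H^1(\Omega)$,
\begin{gather*}
\norm{v}_{L^4(\Omega)}^2+\norm{v}_{L^2(\Gamma)}^2\leq C\norm{v}\norm{v}_1,\qquad \norm{v}_{L^4(\Gamma)}\leq C\norm{v}_1,\\
\int_\Gamma|v|^3\leq C_\Gamma\norm{v}\norm{v}_1^2.
\end{gather*}
The last bound follows from the first and the $W^{1,1}$ trace theorem applied to $|v|^3$.
\item \textbf{Brouwer Degree \cite{D}:} $\deg(G,O,z)$ is additive in the bounded open set $O$ and invariant under homotopies that avoid $z$ on $\partial O$. It equals $\pm1$ for a homeomorphism with $z\in G(O)$. If it is nonzero, then $G=z$ has a solution in $O$.
\end{itemize}

Section 2 introduces the schemes and proves that \eqref{G} is sufficient. Section 3 proves necessity and blow-up in 1D, and Section 4 gives the negative results in 2D. Section 5 contains examples and determines the size of the spurious equilibria in a model case. The appendix treats the continuous problem.

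In terms of $w$, the closed loop system reads
\begin{align}
w_t-\nu\Delta w+(w_d+w)Dw&=0\quad\text{in }\Omega\times(0,\infty),\\
\nu\,\partial_nw+\beta w+\gamma(w)&=0\quad\text{on }\Gamma\times(0,\infty).
\end{align}
Put
\[
\langle F(v),\phi\rangle=\nu(\nabla v,\nabla\phi)+((w_d+v)Dv,\phi)+\int_\Gamma(\beta v+\gamma(v))\phi .
\]
The divergence theorem and Friedrichs's inequality give
\begin{equation}\label{energy}
\langle F(v),v\rangle\geq2m\norm{v}_1^2+\int_\Gamma\Big(\gamma(v)v+\frac\sigma3v^3\Big).
\end{equation}
A \emph{weak solution} is a function $w$ such that $w\in L^\infty(0,T;L^2)\cap L^2(0,T;H^1)$ and $\gamma(w)w\in L^1(\Gamma\times(0,T))$ for every $T$, and
\begin{equation}\label{weak}
\frac{d}{dt}(w,\phi)+\langle F(w),\phi\rangle=0\quad\text{in }\mathcal D'(0,\infty),\quad\forall\,\phi\in C^\infty(\bar\Omega).
\end{equation}

The next theorem is a statement of maximum principle type. It serves as a point of comparison and as a tool in Section 2.
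\begin{theorem}\label{pde}
For every $\gamma$ as above, including $\gamma=0$, the following hold.

{\rm(i)} Every weak solution satisfies $\norm{w(t)}\leq Ce^{-mt}$ for a.e.\ $t>0$, with $C$ depending on $w$.

{\rm(ii)} Every $w_0\in L^\infty(\Omega)$ is the initial value of a weak solution with $|w|\leq\norm{w_0}_{L^\infty}$.
\end{theorem}
\begin{proof}
See the appendix.
\end{proof}

\section{Finite Element Analysis.}
Let $V_h$ be a finite dimensional subspace of $H^1(\Omega)\cap C(\bar\Omega)$ that contains the continuous piecewise linear functions on a mesh of size $h$. Lagrange elements of any degree are examples. In 1D the mesh is arbitrary. In 2D, the constants of this section may depend on a lower bound for the angles of the triangles. For smooth $\phi$, the piecewise linear interpolant $I_h\phi$ tends to $\phi$ uniformly and in $H^1$ as $h\to0$.

Define $F_h:V_h\to V_h$ by $(F_h(v),\phi)=\langle F(v),\phi\rangle$ for $\phi\in V_h$. The semi-discrete scheme is
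\begin{equation}\label{semi}
w_{ht}+F_h(w_h)=0.
\end{equation}

We first collect three lower bounds for $F$. The third uses a background function concentrated near $\Gamma$, a device that goes back to Hopf \cite{H}. Here it absorbs the term $Ls$ in \eqref{G}.
\begin{lemma}\label{three}
Assume \eqref{G} and put $\delta=m/C_\Gamma$. There are $h_1,C_1,C_2>0$ and, for $h\leq h_1$, functions $\psi_h\in V_h$ with $\norm{\psi_h}\leq C_2$, such that for all $v\in V_h$
\begin{align}
\langle F(v),v\rangle&\geq m\norm{v}_1^2\quad\text{if }\norm{v}\leq\delta,\label{i1}\\
\langle F(v),v\rangle&\geq m\norm{v}_1^2-C_1\norm{v}^2,\label{i2}\\
\langle F(v),v-\psi_h\rangle&\geq m\norm{v}_1^2-C_2.\label{i3}
\end{align}
\end{lemma}
\begin{proof}
The integrand in \eqref{energy} is at least $-|v|^3$. By \eqref{G}, it is also at least $-Lv^2$. The trace inequalities now give \eqref{i1} and \eqref{i2}.

Let $B=1+L/\kappa_\Omega$ and $0<\epsilon<1$. In 2D, let $E\subset\Gamma$ be a neighborhood of the corners of length at most $\epsilon^2$. In 1D, let $E$ be empty. Choose $\psi\in C^\infty(\bar\Omega)$ with
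\[
|\psi|\leq B,\qquad\psi=B\sgn\sigma\ \text{ on }\Gamma\setminus E,\qquad\norm{\psi}_{L^4(\Omega)}\leq\epsilon,
\]
and put $\psi_h=I_h\psi$. For small $h$ we have $|\psi_h|\leq B$, $|\psi_h-\psi|\leq\epsilon$ and $\norm{\psi_h}_1\leq C_\epsilon$. Below, $C$ does not depend on $\epsilon$.

At a point of $\Gamma$, let $b(s)=\gamma(s)(s-\psi_h)+\sigma s^3/3$. If $|s|\geq B$, then
\[
\gamma(s)(s-\psi_h)\geq(\kappa_\Omega s^2-L|s|)(|s|-\psi_h\sgn s).
\]
Since $b$ is bounded for $|s|\leq B$, we obtain for all real $s$
\[
b(s)\geq\Big(\kappa_\Omega|s|^3+\frac\sigma3s^3\Big)-(L+\kappa_\Omega\psi_h\sgn s)s^2-C(1+|s|).
\]
The first bracket is nonnegative, so $b(s)\geq-C(1+s^2)$ everywhere. If $\sigma s\geq0$, that bracket is at least $\kappa_\Omega|s|^3$, and $b(s)\geq-C$. If $\sigma s<0$ and the point is not in $E$, then $\psi_h\sgn s\leq-L/\kappa_\Omega$, and $b(s)\geq-C(1+|s|)$. Hence
\[
\int_\Gamma b(v)\geq-C|E|^{1/2}\norm{v}_{L^4(\Gamma)}^2-C(1+\norm{v}_1)\geq-C\epsilon\norm{v}_1^2-C(1+\norm{v}_1).
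\]
Also $|(vDv,\psi_h)|\leq C\epsilon\norm{v}_1^2$, and the terms of $\langle F(v),\psi_h\rangle$ that are linear in $v$ are bounded by $C_\epsilon\norm{v}_1$. Therefore, by \eqref{energy},
\[
\langle F(v),v-\psi_h\rangle\geq(2m-C\epsilon)\norm{v}_1^2-C_\epsilon(1+\norm{v}_1).
\]
Fix $\epsilon$ with $C\epsilon\leq m/2$. Young's inequality gives \eqref{i3}.
\end{proof}

\subsection{Fully Discrete Scheme.}
Let $k>0$, $t_n=nk$ and $W^{n+\theta}=\theta W^{n+1}+(1-\theta)W^n$. With $\gamma$ in place of the cubic term, the theta scheme of \cite{SK} is
\begin{equation}\label{theta}
\frac{W^{n+1}-W^n}{k}+F_h(W^{n+\theta})=0,\quad n\geq0.
\end{equation}
We do not assume uniqueness, and our estimates apply to every solution. A zero of $F_h$ is called an \emph{equilibrium}. It is a constant solution of \eqref{semi}, and of \eqref{theta} for all $k$ and $\theta$.

For $\psi\in V_h$, testing \eqref{theta} with $W^{n+\theta}-\psi$ gives
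\begin{multline}\label{id}
\norm{W^{n+1}-\psi}^2+(2\theta-1)\norm{W^{n+1}-W^n}^2\\
+2k\langle F(W^{n+\theta}),W^{n+\theta}-\psi\rangle=\norm{W^n-\psi}^2.
\end{multline}
The next lemma controls very small and very large solutions.
\begin{lemma}\label{bounds}
Assume \eqref{G}. Let $\theta\in(\frac12,1]$, $h\leq h_1$, $k\leq\min\{\frac1{2C_1},\frac{2\theta-1}{m}\}$ and $\alpha=m/8$. Then \eqref{theta} has a solution for every $W^0\in V_h$. Every solution satisfies $\norm{W^{n+\theta}}\leq2\norm{W^n}$ and
\begin{gather}
\begin{split}
\norm{W^{n+1}}^2+(2\theta-1)\norm{W^{n+1}-W^n}^2&+2mk\norm{W^{n+\theta}}_1^2\\
&\leq(1+8C_1k)\norm{W^n}^2,
\end{split}\label{b1}\\
\norm{W^{n+1}}\leq e^{-\alpha k}\norm{W^n}\quad\text{if }\norm{W^n}\leq\delta/2,\label{b2}\\
\norm{W^n}\leq e^{-\alpha t_n}\norm{W^0}+R,\label{b3}
\end{gather}
where $R>0$ is independent of $h$, $k$ and $W^0$.
\end{lemma}
\begin{proof}
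One step of \eqref{theta} says that $v=W^{n+\theta}$ is a zero of $g(v)=v-W^n+\theta kF_h(v)$. By \eqref{i2},
\[(g(v),v)\geq\norm{v}\big(\tfrac12\norm{v}-\norm{W^n}\big).\]
So a zero exists by Brouwer's theorem, and every zero satisfies $\norm{v}\leq2\norm{W^n}$. Now \eqref{b1} follows from \eqref{i2} and \eqref{id} with $\psi=0$.

Since $W^{n+1}=W^{n+\theta}+(1-\theta)(W^{n+1}-W^n)$ and $mk\leq2\theta-1\leq1$,
\[
mk\norm{W^{n+1}}^2\leq2mk\norm{W^{n+\theta}}^2+(2\theta-1)\norm{W^{n+1}-W^n}^2.
\]
If $\norm{W^n}\leq\delta/2$, we combine this with \eqref{i1} and \eqref{id} to get $(1+mk)\norm{W^{n+1}}^2\leq\norm{W^n}^2$, which implies \eqref{b2}. Combining it instead with \eqref{i3} and \eqref{id} for $\psi=\psi_h$, we get
\[
\Big(1+\frac{mk}2\Big)\norm{W^{n+1}-\psi_h}^2\leq\norm{W^n-\psi_h}^2+Ck.
\]
As $1+mk/2\geq e^{2\alpha k}$, iteration yields \eqref{b3}.
\end{proof}

\subsection{Global Exponential Stability.}
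Between the radii $\delta/2$ and $2R$, we compare the scheme with the differential equation.
\begin{lemma}\label{compact}
Assume \eqref{G} and fix $\theta\in(\frac12,1]$. Let $h_j,k_j\to0$, and let $\{W_j^n\}_{n\geq0}$ be corresponding solutions with $\sup_j\norm{W_j^0}<\infty$. Put $w_j(t)=W_j^n$ on $[t_n,t_{n+1})$. Then a subsequence of $w_j$ converges to a weak solution in $L^2(0,T;L^2)$ for every $T$.
\end{lemma}
\begin{proof}
Put $v_j(t)=W_j^{n+\theta}$ on $[t_n,t_{n+1})$ and fix $T$. By \eqref{b1}, $v_j$ is bounded in $L^\infty(0,T;L^2)\cap L^2(0,T;H^1)$, and $\norm{v_j-w_j}_{L^2(0,T;L^2)}^2\leq Ck_j$. Summing \eqref{id} with $\psi=0$ and using \eqref{energy} and the cubic trace inequality, we find $\int_0^T\!\int_\Gamma\gamma(v_j)v_j\leq C$. For every $\rho>0$,
\[|\gamma(s)|\leq\max_{[0,\rho]}\gamma+\gamma(s)s/\rho.\]
Thus the functions $\gamma(v_j)$ are equi-integrable on $\Gamma\times(0,T)$.

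Let $\phi$ be smooth and $\phi_j=I_{h_j}\phi$. These bounds show that $\langle F(v_j),\phi_j\rangle$ is bounded in $L^1(0,T)$. By \eqref{theta}, the functions $(w_j,\phi_j)$ have uniformly bounded variation. Hence $(v_j,\phi)$ is precompact in $L^2(0,T)$. By Rellich's theorem, for each $\epsilon>0$ there are finitely many smooth $\phi^{(i)}$ with $\norm{v}^2\leq\epsilon\norm{v}_1^2+\sum_i(v,\phi^{(i)})^2$ on $H^1$. So $v_j$ is precompact in $L^2(0,T;L^2)$ and, by the trace inequality, in $L^2(\Gamma\times(0,T))$.

A diagonal subsequence converges to some $w$ in these two spaces, weakly in $L^2(0,T;H^1)$ and a.e.\ on $\Gamma\times(0,T)$, for every $T$. Vitali's theorem gives $\gamma(v_j)\to\gamma(w)$ in $L^1$, and Fatou's lemma gives $\gamma(w)w\in L^1$. For $\chi\in C_c^\infty([0,\infty))$, summation by parts yields
\begin{equation}\label{sbp}
\int_0^\infty(w_j,\phi_j)\chi'\,dt+\chi(0)(W_j^0,\phi_j)=k_j\sum_{n\geq0}\chi(t_{n+1})\langle F(W_j^{n+\theta}),\phi_j\rangle.
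\end{equation}
In the convection term, $v_j\phi_j$ converges strongly and $Dv_j$ converges weakly in $L^2(0,T;L^2)$. Taking $\chi(0)=0$ and passing to the limit, we obtain \eqref{weak}.
\end{proof}

\begin{theorem}\label{suff}
Assume \eqref{G}, in 1D or 2D, and let $\theta\in(\frac12,1]$ and $\alpha=m/8$. There are $h_0,k_0,C>0$ such that for all $h\leq h_0$, $k\leq k_0$ and $W^0\in V_h$, the scheme \eqref{theta} has a solution, and every solution satisfies
\begin{equation}\label{ges}
\norm{W^n}\leq Ce^{-\alpha t_n}\norm{W^0},\quad n\geq0.
\end{equation}
\end{theorem}
\begin{proof}
We claim that there are $T,h_0,k_0>0$ such that, for $h\leq h_0$ and $k\leq k_0$, every solution with $\norm{W^0}\leq2R$ satisfies $\norm{W^n}\leq\delta/2$ for some $t_n\leq T$. Otherwise there are solutions with $h_j,k_j\to0$, $\norm{W_j^0}\leq2R$ and $\norm{W_j^n}>\delta/2$ whenever $t_n\leq j$. Lemma \ref{compact} then gives a weak solution with $\norm{w(t)}\geq\delta/2$ for a.e.\ $t>0$. This contradicts Theorem \ref{pde}(i).

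If $\norm{W^0}\leq\delta/2$, then \eqref{ges} follows from \eqref{b2}. Otherwise, let $l$ be the first index with $e^{-\alpha t_l}\norm{W^0}\leq R$. For $n<l$, \eqref{b3} gives $\norm{W^n}\leq2e^{-\alpha t_n}\norm{W^0}$. For $n\geq l$ it gives $\norm{W^n}\leq2R$, so the claim and \eqref{b2} imply
\[
\norm{W^n}\leq2Re^{\alpha T}e^{-\alpha(t_n-t_l)}.
\]
Finally, $e^{\alpha t_l}\leq\max\{2/\delta,\,e^{\alpha k_0}/R\}\norm{W^0}$ by the choice of $l$.
\end{proof}

\begin{remark}
Taking $\theta=1$ and $k\to0$ gives the same bound for \eqref{semi}. The proofs use $\gamma$ only pointwise on $\Gamma$. They therefore allow different laws satisfying \eqref{G} at $x=0$ and $x=1$, as in \eqref{cubic}.
\end{remark}
\begin{remark}\label{easy}
Theorem \ref{suff} does not cover $\theta=\frac12$. However, suppose that \eqref{G} holds with $L=0$. Then $\langle F(v),v\rangle\geq2m\norm{v}_1^2$, and the usual energy argument applies for all $h$, all $k$ and all $\theta\in[\frac12,1]$. Indeed, \eqref{id} gives $W^{n+\theta}\to0$, and so $W^n=W^{n+\theta}+\theta kF_h(W^{n+\theta})\to0$. All solutions of \eqref{semi} tend to zero as well.
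\end{remark}

\section{Necessity of the Growth Condition in 1D.}
In this section $\Omega=(0,1)$. For the negative results we need only that the finite dimensional space $V_h$ contains $1$ and $x$. Let $V_h'=\{\phi_x:\phi\in V_h\}$, which contains the constants and has dimension $\dim V_h-1$. Let $\Pi$ be the $L^2$ projection onto $V_h'$, and set
\[
\Lambda_h=\max_{0\neq\phi\in V_h}\frac{\norm{\phi_x}^2}{\norm{\phi}^2}.
\]
For $U\in V_h$ we always write $p=U(0)$ and $q=U(1)$. Integration by parts gives
\begin{equation}\label{flux}
\langle F(U),\phi\rangle=-\big(\tfrac12U^2+w_dU-\nu U_x,\phi_x\big)+f_1(q)\phi(1)-f_0(p)\phi(0),
\end{equation}
where
\[
f_0(p)=\tfrac12p^2-c_0p-\gamma(p),\qquad f_1(q)=\tfrac12q^2+(c_1+2w_d)q+\gamma(q).
\]
Testing first with $\phi=1$, we see that $U$ is an equilibrium if and only if there is a constant $\Phi$ with $f_0(p)=f_1(q)=\Phi$ such that
\begin{equation}\label{int}
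\Pi\big(\tfrac12U^2+\lambda w_dU\big)-\lambda\nu U_x=\Phi
\end{equation}
holds for $\lambda=1$. For any $\lambda\in[0,1]$, testing \eqref{int} with $1$ and with $U_x$ yields
\begin{align}
\Phi&=\tfrac12\norm{U}^2+\lambda w_d(U,1)+\lambda\nu(p-q),\label{I1}\\
(p-q)\Phi&=\tfrac16(p^3-q^3)+\tfrac12\lambda w_d(p^2-q^2)+\lambda\nu\norm{U_x}^2.\label{I2}
\end{align}
These identities explain the result. On a fixed space, $\norm{U_x}^2\leq\Lambda_h\norm{U}^2$, so viscosity is of lower order in \eqref{I2} when $p-q$ is large. The flux $\Phi$ is then close to the energy conserving two-point flux $(p^2+pq+q^2)/6$ of Tadmor \cite{T}, however fine the mesh is. For $q=-p$ this is $p^2/6$, whereas $f_0(p)$ is close to $p^2/2-\gamma(p)$. The two agree when $\gamma(p)=p^2/3$.

\subsection{Existence of Spurious Equilibria.}
We begin with the degree of the inviscid Dirichlet problem.
\begin{lemma}\label{degree}
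For $b>0$, define $G_b:V_h\times\mathbb R\to V_h'\times\mathbb R^2$ by
\[
G_b(U,\Phi)=\big(\Pi(\tfrac12U^2)-\Phi,\ p-b,\ q+b\big).
\]
Every zero of $G_b$ satisfies $\Phi=b^2/6$ and $\norm{U}^2=b^2/3$. On a bounded open set containing all zeros, $G_b$ has degree $\pm1$ with respect to $0$.
\end{lemma}
\begin{proof}
If $\Pi(\frac12U^2)=\Phi$ and $p+q=0$, then \eqref{I1} and \eqref{I2} with $\lambda=0$ give
\begin{equation}\label{inv}
\Phi=\tfrac12\norm{U}^2\geq0,\qquad\text{and}\qquad\Phi=p^2/6\ \text{ if }p\neq0.
\end{equation}
This proves the first statement. We compute the degree on a large ball.

Adding the second component to the third turns the latter into $p+q$ and preserves the degree. Next, we deform $p-b$ linearly into $p_+^2-\Phi-\frac56b^2$. By \eqref{inv}, these two expressions have the same sign wherever the other components vanish, so the zero set does not change. Then we let $b$ decrease to $0$. The zeros stay bounded, and at $b=0$ the only zero is the origin, again by \eqref{inv}. We have reached the map
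\[
\big(\Pi(\tfrac12U^2)-\Phi,\ p_+^2-\Phi,\ p+q\big).
\]
Finally, we deform its first component linearly into $U_x$. Where the other two components vanish,
\[
\big(\Pi(\tfrac12U^2)-\Phi,U_x\big)=-\tfrac13p^3+2p_+^3\geq0.
\]
A zero of this homotopy at a positive parameter therefore has $U_x=0$, and hence $U=0$ and $\Phi=0$. The final map $(U_x,\,p_+^2-\Phi,\,p+q)$ is a homeomorphism, so its degree is $\pm1$.
\end{proof}

The next theorem shows that one sufficiently small value of $\gamma$ produces a spurious equilibrium. No monotonicity of $\gamma$ and no symmetry of the mesh are needed.
\begin{theorem}\label{nec}
Let $L_h=c_0+c_1+3w_d+2\nu\Lambda_h$. If
\[
\gamma(a)\leq\tfrac13a^2-L_ha\quad\text{for some }a>0,
\]
then there is an equilibrium $U\in V_h$ with $-a<U(1)<0<U(0)<a$.
\end{theorem}
\begin{proof}
Put $r=c_1+3w_d$ and $\Phi_*=a^2/6+(w_d+2\nu\Lambda_h)a$. Since $\gamma(a)\geq0$, we have $a\geq3L_h>3r>9w_d$. The definitions of $f_0$ and $f_1$ give
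\begin{equation}\label{faces}
f_0(0)=0,\qquad f_0(a)>\Phi_*,\qquad f_1(-r)<0,\qquad f_1(-a)>\Phi_*.
\end{equation}
Moreover, $f_0(s)\leq s^2/2$ and $f_1(-s)\leq s^2/2$ for $s\geq0$. In particular, $\Phi_*<a^2/2$. Consider the bounded open set
\[
O=\{(U,\Phi):\ 0<p<a,\ \ -a<q<-r,\ \ 0<\Phi<\Phi_*,\ \ \norm{U}^2<2a^2\}
\]
and the homotopy
\[
H_\lambda(U,\Phi)=\begin{pmatrix}
\Pi(\frac12U^2+\lambda w_dU)-\lambda\nu U_x-\Phi\\[1mm]
\lambda(f_0(p)-\Phi)+(1-\lambda)(p-a/2)\\[1mm]
\lambda(\Phi-f_1(q))+(1-\lambda)(q+a/2)
\end{pmatrix},\quad0\leq\lambda\leq1.
\]
Let $(U,\Phi)\in\bar O$ be a zero of $H_\lambda$. We show in four steps that it lies in $O$. Note that $p-q\geq r>0$.

First, \eqref{I1} gives $\frac12\norm{U}^2-w_d\norm{U}\leq\Phi<\frac12a^2$. Thus $\norm{U}\leq a+2w_d<\frac{11}9a$, and so $\norm{U}^2<2a^2$.

Second, $p\geq0$ and $|q|>3w_d$, so \eqref{I2} gives $(p-q)\Phi\geq q^2(|q|/6-w_d/2)>0$. Thus $\Phi>0$.

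Third, suppose that $\Phi=\Phi_*$. If $p<a/2$, then $f_0(p)<a^2/8<\Phi_*$, and the second component of $H_\lambda$ is negative. Hence $p\geq a/2$. The third component gives $q\leq-a/2$ in the same way. Therefore $p-q\geq a$. Since $pq\leq0$, we also have $p^2+pq+q^2\leq a^2$. By \eqref{I2},
\[
\Phi\leq\frac{a^2}6+w_da+\frac{\nu\Lambda_h\norm{U}^2}{a}<\Phi_*,
\]
a contradiction. Thus $\Phi<\Phi_*$.

Fourth, by \eqref{faces} and $0<\Phi<\Phi_*$, the second component is negative at $p=0$ and positive at $p=a$. The third is negative at $q=-a$ and positive at $q=-r$. So these four values are excluded.

Consequently $\deg(H_1,O,0)=\deg(H_0,O,0)$. Now $H_0=G_{a/2}$, and all its zeros lie in $O$ by Lemma \ref{degree}. So this degree is $\pm1$, and $H_1$ has a zero in $O$. This zero gives the required equilibrium.
\end{proof}

We can now answer the question of the introduction.
\begin{theorem}\label{main}
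Let $\Omega=(0,1)$, $\nu,c_0,c_1>0$, $w_d\geq0$ and $\theta\in(\frac12,1]$. Let $\gamma$ be odd, locally Lipschitz and nonnegative on $[0,\infty)$. The following are equivalent.
\begin{enumerate}
\item[\rm(a)] There is $L\geq0$ with $\gamma(s)\geq s^2/3-Ls$ for all $s\geq0$.
\item[\rm(b)] There are $h_0,k_0,C,\alpha>0$ such that every solution of \eqref{theta} with $h\leq h_0$ and $k\leq k_0$ satisfies \eqref{ges}.
\item[\rm(c)] For at least one space $V_h$ and one $k>0$, every solution of \eqref{theta} tends to zero.
\item[\rm(d)] For at least one space $V_h$, zero is the only equilibrium.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{suff} shows that (a) implies (b). Clearly (b) implies (c), and (c) implies (d). If (d) holds, Theorem \ref{nec} gives (a) with $L=L_h$.
\end{proof}

\subsection{Blow-up of the Semi-discrete Scheme.}
For $\kappa\geq0$, define $Q:V_h\to V_h$ by
\[
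(Q(U),\phi)=(UU_x,\phi)+\kappa|p|p\,\phi(0)+\kappa|q|q\,\phi(1).
\]
We first find a self-similar profile for this map. Parity arguments of this kind are known for quadratic polynomial systems \cite{KY}. Our $Q$ is only piecewise quadratic, so an additional step is needed.
\begin{lemma}\label{profile}
If $0\leq\kappa<\frac13$, then there is $U\in V_h\setminus\{0\}$ with $Q(U)=-U$.
\end{lemma}
\begin{proof}
For $\kappa=0$, take $U=\frac12-x$. Let $\kappa>0$, and define $e\in V_h$ by $(e,\phi)=\phi(1)-\phi(0)$. Suppose that $Q(U)=te$ with $t\geq0$. Integrating by parts as in \eqref{flux} and testing with $1$, we get
\[
f:=(\tfrac12-\kappa\sgn p)p^2=(\tfrac12+\kappa\sgn q)q^2,\qquad\Pi(\tfrac12U^2)=f-t.
\]
By \eqref{I1} and \eqref{I2}, $f-t=\frac12\norm{U}^2$, and $f-t=(p^2+pq+q^2)/6$ if $p\neq q$. There are three cases.
\begin{itemize}
\item If $pq=0$, then $f=0$, so $t=0$ and $U=0$.
\item If $pq>0$, then $p\neq q$ and $f=(\frac14-\kappa^2)^{1/2}pq<\frac12pq\leq f-t$, which is impossible.
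\item If $pq<0$, then $q=-p$ and $t=(\frac13-\kappa\sgn p)p^2>0$.
\end{itemize}
Thus $Q$ vanishes only at $0$. By homogeneity, $\deg(Q,\mathcal B,0)=\deg(Q,\mathcal B,e)$ for a large ball $\mathcal B$ centered at $0$. Moreover, all solutions of $Q(U)=e$ lie in the sets $O_\pm=\{U\in\mathcal B:\pm p>0>\pm q\}$.

On $O_\pm$, the map $Q$ agrees with $Q_{\pm\kappa}$, where
\[
(Q_\mu(U),\phi)=(UU_x,\phi)+\mu p^2\phi(0)-\mu q^2\phi(1).
\]
Let $|\mu|\leq\kappa$, and let $Q_\mu(U)=e$ with $p\geq0\geq q$. The same identities give $q=-p$, $p^2=(\frac13-\mu)^{-1}$ and $\norm{U}^2=p^2/3$. So $U\notin\partial O_+$ if $\mathcal B$ is large. Since $Q_{-\kappa}$ is even and $O_-=-O_+$,
\[
\deg(Q_\kappa,O_+,e)=\deg(Q_{-\kappa},O_+,e)=\pm\deg(Q_{-\kappa},O_-,e).
\]
Hence $\deg(Q,\mathcal B,0)$ is even. The identity has degree $1$, so the linear homotopy between $Q$ and the identity has a zero on $\partial\mathcal B$. This gives $Q(\tilde U)=-\rho\tilde U$ with $\tilde U\neq0$ and $\rho>0$. Take $U=\tilde U/\rho$.
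\end{proof}

The following lemma, valid in 1D and 2D, shows that lower order terms do not destroy such a profile. It uses the Lyapunov--Perron method.
\begin{lemma}\label{persist}
Let $Q:V_h\to V_h$ be positively homogeneous of degree two, with locally Lipschitz derivative. Suppose that $\norm{F_h(v)-Q(v)}\leq C(1+\norm{v})^{2-\epsilon}$ on $V_h$ for some $\epsilon\in(0,1]$, and that $Q(U)=-U\neq0$. Then \eqref{semi} has a solution on a bounded interval $[0,T)$ with $(T-t)w_h(t)\to U$ as $t\to T$.
\end{lemma}
\begin{proof}
Put $\tau=-\log(T-t)$ and $w_h=e^\tau(U+z(\tau))$. Then \eqref{semi} becomes $z'=Az+\mathcal N(\tau,z)$, where $A=-I-Q'(U)$, $\mathcal N$ is continuous, and
\[
\norm{\mathcal N(\tau,z)}\leq C(\norm{z}^2+e^{-\epsilon\tau})\quad\text{for }\norm{z}\leq1,\ \tau\geq0.
\]
Choose $\eta\in(0,\epsilon)$ such that no eigenvalue of $A$ has real part $-\eta$. Let $P_-$ and $P_+$ be the spectral projections for real parts below and above $-\eta$. Let $S$ be the set of continuous $z$ on $[\tau_0,\infty)$ with $\norm{z(\tau)}\leq e^{-\eta\tau}$, and define
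\[
\mathcal Tz(\tau)=\int_{\tau_0}^\tau e^{A(\tau-s)}P_-\mathcal N(s,z(s))\,ds-\int_\tau^\infty e^{A(\tau-s)}P_+\mathcal N(s,z(s))\,ds.
\]
For $z\in S$,
\[\norm{\mathcal Tz(\tau)}\leq C\big(e^{-\eta\tau_0}+e^{-(\epsilon-\eta)\tau_0}\big)e^{-\eta\tau},\]
with $C$ independent of $\tau_0\geq0$. So $\mathcal T$ maps the closed convex set $S$ into itself when $\tau_0$ is large. It is continuous for locally uniform convergence, and its image is equicontinuous. The Schauder--Tychonoff theorem gives a fixed point, which is the required solution with $T=e^{-\tau_0}$.
\end{proof}

\begin{theorem}\label{blow}
Let $\Omega=(0,1)$. Suppose that $\gamma(s)=\kappa s^2+O(s^{2-\epsilon})$ as $s\to\infty$, where $0\leq\kappa<\frac13$ and $0<\epsilon\leq1$. Then for every $V_h$ and every $\nu>0$, the scheme \eqref{semi} has a solution that blows up in finite time.
\end{theorem}
\begin{proof}
The map $F_h-Q$ is the sum of linear terms and boundary terms of order $2-\epsilon$. Apply Lemmas \ref{profile} and \ref{persist}.
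\end{proof}

\section{2D Viscous Burgers' Equation.}
Let $\Omega$ be a polygon. For the unit square, $\kappa_\Omega=\frac13$. Theorem \ref{suff} shows that \eqref{G} is sufficient. We first prove that its exponent cannot be lowered on any mesh.
\begin{theorem}\label{blow2}
If $\gamma(s)=O(s^{2-\epsilon})$ as $s\to\infty$ for some $\epsilon\in(0,1]$, then for every $V_h$ the scheme \eqref{semi} has a solution that blows up in finite time.
\end{theorem}
\begin{proof}
Let $(Q(v),\phi)=(vDv,\phi)$. The function $U=-x_1$ belongs to $V_h$ and satisfies $UDU=-U$. Apply Lemma \ref{persist}.
\end{proof}
\begin{remark}
The proofs of Theorems \ref{blow} and \ref{blow2} do not use the positivity of $\beta$. They also apply to the uncontrolled problem with zero Neumann data.
\end{remark}

The next theorem shows that the constant $\kappa_\Omega$ is sharp. Below it, even a fixed ball of initial data in $L^2$ need not be stabilized as $h\to0$.
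\begin{theorem}\label{sharp2}
Suppose that $\limsup_{s\to\infty}\gamma(s)/s^2<\kappa_\Omega$. Then there are a quasi-uniform family of triangulations with $h\to0$ and a constant $C$ with the following property. For piecewise linear elements on each of these meshes, there is a nonempty open set of initial values with $\norm{w_h(0)}\leq C$ for which the solution of \eqref{semi} blows up by time $Ch^2$.
\end{theorem}
\begin{proof}
There are $\kappa\in[0,\kappa_\Omega)$ and $L'$ with $|\gamma(s)|\leq\kappa s^2+L'|s|$ for all $s$. Start from the uniform refinements of a fixed triangulation. In each of them, choose a triangle $K=A_1A_2A_3$ whose edge $A_1A_2$ lies on a side of $\Omega$ where $|\sigma|=3\kappa_\Omega$. Let $\varsigma=-\sgn\sigma$ on that side. Let $M$ be the midpoint of $A_1A_2$, and let $P=M+\epsilon(A_3-M)$ with $0<\epsilon\leq\frac12$. Replace $K$ by the four triangles $A_1MP$, $MA_2P$, $A_1PA_3$ and $PA_2A_3$. For fixed $\epsilon$, the resulting meshes are conforming and quasi-uniform. Below, all constants are independent of $h$, and only $C_\epsilon$ and $Y$ depend on $\epsilon$.

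Let $\varphi$ be the nodal basis function at $M$, so that $\norm{\varphi}^2=\epsilon|K|/6\leq\epsilon h^2$. Write
\[
w_h=\varsigma\,\xi(t)\varphi+Z(t),\qquad(Z,\varphi)=0,\qquad\zeta=\norm{Z}/h.
\]
Let $|v|_2$ denote the Euclidean norm of the nodal values of $v$. Every node other than $M$ belongs to a triangle of area at least $h^2/C$. Also $(1-\varphi,\varphi)=\norm{\varphi}^2$, so $(Z,\varphi)=0$ implies that $|Z(M)|$ is at most the largest of the other nodal values of $|Z|$. Hence $|Z|_2\leq C\zeta$.

On any triangle, the integral of the modulus of the gradient of a nodal basis function is half the length of the opposite edge. Therefore
\[
|(v_1Dv_2,v_3)|+\int_\Gamma|v_1v_2v_3|\leq Ch\,|v_1|_2|v_2|_2|v_3|_2,\quad v_i\in V_h.
\]
The terms of $\langle F(v_1),v_2\rangle$ that are linear in $v_1$, and also $L'\int_\Gamma|v_1v_2|$, are bounded by $C_\epsilon|v_1|_2|v_2|_2$. Finally,
\[
-\varsigma(\varphi D\varphi,\varphi)-\kappa\int_\Gamma\varphi^3=(\kappa_\Omega-\kappa)\int_\Gamma\varphi^3\geq c_*h
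\]
for some $c_*>0$. Testing \eqref{semi} with $\varsigma\varphi$ and with $Z$, we obtain, as long as $\zeta\leq\xi$,
\[
\norm{\varphi}^2\xi'\geq c_*h\xi^2-C_*h\xi\zeta-C_\epsilon\xi,\qquad h^2\zeta'\leq C_*h\xi^2+C_\epsilon\xi.
\]
The second inequality holds where $\zeta>0$.

Put $\rho=\min\{1,c_*/(4C_*)\}$ and fix $\epsilon<\min\{\frac12,\rho c_*/(4C_*)\}$. Then put $Y=C_\epsilon\max\{4/c_*,1/C_*\}$. Where $\zeta\leq\rho\xi$ and $h\xi\geq Y$, the two inequalities give
\[
\xi'\geq\frac{c_*}{2\epsilon h}\xi^2,\qquad\zeta'\leq\frac{2C_*}{h}\xi^2<\rho\xi'.
\]
So the open set $\{\zeta<\rho\xi,\ h\xi>Y\}$ is forward invariant, and every solution that starts in it blows up by time $2\epsilon h^2/(c_*Y)$. This set contains a neighborhood of $2\varsigma Yh^{-1}\varphi$, whose $L^2$-norm is less than $2Y$.
\end{proof}
\begin{remark}
Let $\gamma(s)=\kappa|s|s$. By Remark \ref{easy} and Theorem \ref{sharp2}, all solutions of \eqref{semi} tend to zero on all triangulations if and only if $\kappa\geq\kappa_\Omega$. We do not determine whether the lower order term in \eqref{G} is optimal in 2D, nor the best constant for an individual triangulation.
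\end{remark}

\section{Examples.}
We illustrate the 1D results by exact calculations.
\begin{example}
Let $\gamma(s)=\kappa|s|^{r-1}s$ with $\kappa>0$ and $r\geq1$. Condition \eqref{G} holds if and only if $r>2$, or $r=2$ and $\kappa\geq\frac13$. Thus a cubic term with any positive coefficient is enough on fine meshes. For $r=2$, Remark \ref{easy} and Theorem \ref{nec} give more. For each mesh, each $k>0$ and each $\theta\in[\frac12,1]$, all solutions of \eqref{theta} tend to zero if and only if $\kappa\geq\frac13$. The law $\gamma(s)=\frac13s\big(|s|-\log(1+|s|)\big)$ has the critical leading coefficient, but it fails on every mesh.
\end{example}

The next example shows both kinds of failure explicitly.
\begin{example}
Take two equal linear elements, $w_d=0$, $c_0=c_1=c$ and $\gamma(s)=\kappa|s|s$ with $0\leq\kappa<\frac13$. For $a(t)>0$, the function $w_h=a(t)(1-2x)$ solves \eqref{semi} if and only if
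\[
a'=2(1-3\kappa)a^2-6(2\nu+c)a.
\]
So $a_*=3(2\nu+c)/(1-3\kappa)$ gives an equilibrium, and $a(0)>a_*$ gives blow-up. For linear feedback and $\nu=c=0.1$, we have $a_*=0.9$.
\end{example}

One might expect spurious equilibria to appear at amplitude $\nu/h$, where the mesh P\'eclet number is of order one. In the following model case they appear only at amplitude $\nu/h^2$. Hence the order of $L_h$ in Theorem \ref{nec} cannot be improved.
\begin{lemma}
Let $w_d=0$ and $\gamma(s)=\kappa|s|s$ with $0<\kappa<\frac13$. Use linear elements on the uniform mesh with $h=1/N$. There is a nonzero equilibrium with
\[\max\{|p|,|q|\}\leq\frac{c_0+c_1+24\nu h^{-2}}{1/3-\kappa}.\]
Every nonzero equilibrium satisfies $\max\{|p|,|q|\}\geq c_\kappa\nu h^{-2}$, where $c_\kappa>0$ depends only on $\kappa$.
\end{lemma}
\begin{proof}
The first statement follows from Theorem \ref{nec} and $\Lambda_h\leq12h^{-2}$. Let $U\neq0$ be an equilibrium. Then $p>q$ by \eqref{energy}, and so $\Phi>0$ by \eqref{I1}. Put $A=\sqrt{2\Phi}$, $y_j=U(jh)/A$, $d_j=y_j-y_{j-1}$, $\mu=6\nu/(Ah)$ and $H(y)=y^3-3y$. Equation \eqref{int} reads $y_{j-1}^2+y_{j-1}y_j+y_j^2-3=\mu d_j$. It implies
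\begin{equation}\label{chain}
H(y_j)-H(y_{j-1})=\mu d_j^2,\qquad3(y_j^2-1)=(\mu+2y_j+y_{j-1})d_j.
\end{equation}
Since $f_0(p)=f_1(q)=\Phi$, each of $y_0$ and $-y_N$ lies in $(-1,0)$ or in $[(1-2\kappa)^{-1/2},\infty)$. Thus $H(y_0)\geq-H_*$ and $H(y_N)\leq H_*$ for some $H_*\in(0,2)$ depending only on $\kappa$. By \eqref{chain}, all $y_j$ lie in $\{|H|\leq H_*\}$, and $\mu\sum_jd_j^2\leq4$. That set is contained in $(-2,2)$ and has a distance $\eta=\eta(\kappa)>0$ from $\{-1,1\}$.

Since $y_0>y_N$, we have $y_0>1$ or $y_N<-1$. So $\max\{|p|,|q|\}>A$, and the sequence $y_j$ jumps over $1$ or $-1$. Hence some $|d_j|\geq2\eta$, which gives $\mu\leq\eta^{-2}$. The second identity in \eqref{chain} now gives $|d_j|\geq3\eta/(6+\eta^{-2})$ for every $j$. Therefore $\mu N\leq C(\kappa)$, that is, $A\geq c_\kappa\nu h^{-2}$.
\end{proof}

\section{Appendix.}
We prove Theorem \ref{pde} by Stampacchia's truncation method. Its test functions are in general not available in $V_h$.

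\textbf{Part 1.} Let $w$ be a weak solution, $K\geq0$ and $z=z_K=(w-K)_+$. We show that $\norm{z}^2$ has a locally absolutely continuous representative, and that for $t\geq t_0$
\begin{equation}\label{level}
\norm{z(t)}\leq e^{-m(t-t_0)}\norm{z(t_0)}\quad\text{if}\quad\norm{z(t_0)}<\delta_K:=\frac{m}{C_\Gamma(1+K/c)}.
\end{equation}
\begin{proof}
By bounded approximation, the time-integrated form of \eqref{weak} holds for test functions in $H^1\cap L^\infty$. For $\rho>0$, let $J$ be the convex function with $J(0)=0$ and $J'(s)=\min\{(s-K)_+,\rho\}$. For $\tau$ of either sign and a.e.\ $t>|\tau|$, convexity gives
\begin{align*}
\int_\Omega\big(J(w(t))-J(w(t+\tau))\big)&\leq\big(w(t)-w(t+\tau),J'(w(t))\big)\\
&=\int_t^{t+\tau}\langle F(w(s)),J'(w(t))\rangle\,ds.
\end{align*}
Divide by $|\tau|$, integrate in $t$, and let $\tau\to0$ from each side. The time averages of $\nabla w$ converge in $L^2$, and those of the convection and boundary terms converge in $L^1$. We obtain $\frac{d}{dt}\int_\Omega J(w)=-\langle F(w),J'(w)\rangle$. Since $w^2|Dw|$ and $\gamma(w)w$ are integrable on bounded time intervals, we may let $\rho\to\infty$. The result is
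\[
\frac12\frac{d}{dt}\norm{z}^2+\nu\norm{\nabla z}^2+\int_\Gamma\Big((\beta w+\gamma(w))z+\frac\sigma2(w_d+K)z^2+\frac\sigma3z^3\Big)=0.
\]
The boundary integrand is at least $cz^2+cKz-Kz^2-z^3$. Since $z^2\leq cz+z^3/c$, it is at least $cz^2-(1+K/c)z^3$. Therefore
\[
\frac12\frac{d}{dt}\norm{z}^2+\big(2m-C_\Gamma(1+K/c)\norm{z}\big)\norm{z}_1^2\leq0,
\]
which implies \eqref{level}. Only $|\sigma|$ entered the estimate, so the same proof applies to $(-w-K)_+$.
\end{proof}

\textbf{Part 2.} We prove statement (i).
\begin{proof}
For a.e.\ $t_0$ we have $w(t_0)\in H^1\subset L^4$. Then, along integers $K\to\infty$,
\[K^2\norm{z_K(t_0)}^2\leq\int_{\{w(t_0)>K\}}w(t_0)^4\to0.\]
So \eqref{level} applies for some $K=K_0$, and $\norm{z_{K_0}(t)}\to0$ as $t\to\infty$.

Fix $\epsilon>0$ with $\epsilon|\Omega|^{1/2}<\delta_{K_0}$. Suppose that $\norm{z_K(t)}\to0$ for some $K\leq K_0$, and let $K'=(K-\epsilon)_+$. For a.e.\ large $t$,
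\[\norm{z_{K'}(t)}\leq\norm{z_K(t)}+\epsilon|\Omega|^{1/2}<\delta_{K_0}\leq\delta_{K'}.\]
So \eqref{level} applies at level $K'$ as well. After finitely many steps we reach level $0$, and $\norm{w_+(t)}\leq Ce^{-mt}$. The same argument applies to $-w$.
\end{proof}

\textbf{Part 3.} We prove statement (ii).
\begin{proof}
Let $K=\norm{w_0}_{L^\infty}$. The law $\tilde\gamma(s)=\gamma(s)+(|s|-K)_+^3\sgn s$ satisfies \eqref{G}. Apply Lemma \ref{compact}, whose proof does not use Theorem \ref{pde}, with this law, $\theta=1$ and the $L^2$ projections of $w_0$ as data. By \eqref{sbp}, the limit satisfies $w(t)\to w_0$ weakly in $L^2$ as $t\to0$ outside a null set. By \eqref{b1}, $\norm{w(t)}^2\leq e^{8C_1t}\norm{w_0}^2$, so this convergence is strong. Letting $t_0\to0$ in \eqref{level}, we find $(\pm w-K)_+=0$. Hence $|w|\leq K$ and $\tilde\gamma(w)=\gamma(w)$.
\end{proof}

\end{document}
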